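# The price of flexible bias models in subgroup benchmarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observational study can be checked against a randomized trial by testing whether its bias stays below a tolerance in every subgroup. De Bartolomeis, Abad, Donhauser and Yang do this by minimizing a studentized cross U-statistic over a class of bias functions, which must be rich for the test to be valid. We determine what this richness costs. For a broad family of classes, the size of the smallest detectable subgroup has a sharp threshold, proportional to the Rademacher complexity of the class. For interpolating classes we find the exact limit of the resulting lower bound on the maximum bias. With one biased subgroup that is independent of the other covariates, this limit is the *average* bias. We then show that every regular quadratic statistic with a Gaussian null limit and root-$N$ sensitivity pays a price of at least the same order. Finally, we construct an irregular statistic that keeps the Gaussian calibration, is consistent for every class, and achieves the best possible trade-off between irregularity and subgroup size.

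## 1 Introduction

An observational estimate of a treatment effect can be accurate on average and badly wrong for a minority of patients. To find such failures, De Bartolomeis et al. [10] compare the estimate with a randomized trial. Their test tolerates bias up to a level $\delta$ and examines all subgroups at once. Inverting it gives a lower confidence bound on the maximum bias.

The null hypothesis of this test leaves the bias function unspecified. The authors therefore minimize, or *profile*, a cross U-statistic [15] over a class of candidate functions. The test is valid if the class contains the true function, so they advise choosing a large class, such as a neural network. Their power guarantee, however, concerns a fixed class that is totally bounded in the supremum norm. This leaves open a basic question: *which subgroups can the test still detect as the class grows?*

A cross U-statistic is an inner product between two halves of the trial. A flexible function can learn which half each patient was placed in, and can use this to make the two halves orthogonal without explaining any bias. We quantify this effect as follows.

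- We give finite-sample conditions for rejection and for acceptance, with the same leading complexity term (Theorem 1). They yield a sharp threshold for the size of a detectable subgroup (Corollary 2).
- For interpolating classes, we identify the limit of the lower confidence bound. It is within a factor $\sqrt2$ of a kernel average of the bias, however large the maximum bias is (Theorem 3).
- We prove lower bounds for general quadratic statistics with a Gaussian null limit and root-$N$ sensitivity (Theorem 4). We match the bound for interpolating classes with a new statistic, whose confidence bound converges to the maximum bias without any model for the bias (Theorem 5).

## 2 Problem setting

The trial has $N=2n$ independent patients, with outcome $Y$ and treatment $T\sim\mathrm{Bernoulli}(\pi_0)$. Let $X$ collect the features that define subgroups, and let $\tau^{\rm obs}$ be the effect that the observational study predicts for the patient. Put
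$$W=Y\Big(\frac{T}{\pi_0}-\frac{1-T}{1-\pi_0}\Big)-\tau^{\rm obs},\qquad b(X)=\mathbb E[W\mid X].$$
We call $b$ the bias. For a tolerance $\delta>0$, the null hypothesis is
$$H_0:\quad |b(X)|\le\delta\quad\text{almost surely}.$$
We only use that the pairs $(X_i,W_i)$ are i.i.d. with $|W|\le M$, and we write $L=M+\delta$. If $\tau^{\rm obs}$ is estimated from independent data, all results hold conditionally on those data, and $b$ is the bias of the estimate.

**Kernel notation.** Let $k$ be a measurable positive semidefinite kernel with $0\le k\le1$, separable reproducing kernel Hilbert space $\mathcal F$, and feature map $\varphi$. Define
$$Ku=\mathbb E[u(X)\varphi(X)],\qquad \|u\|_k=\|Ku\|,\qquad \kappa=\|1\|_k,$$
and assume $\kappa>0$. Let $\mathcal H_{\rm all}$ be the set of all measurable functions with values in $[-1,1]$. The distance to the null is
$$\Delta=\inf_{u\in\mathcal H_{\rm all}}\|b-\delta u\|_k .$$

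### 2.1 The profiled test

Fix a class $\mathcal H\subseteq\mathcal H_{\rm all}$, which may depend on $N$. Its elements correspond to the functions $2g-1$ of [10]. Let $\xi_i(h)=(W_i-\delta h(X_i))\varphi(X_i)$. Split the trial into two folds of size $n$, and let $\mu_1(h),\mu_2(h)$ be the fold averages of $\xi_i(h)$. The cross U-statistic is
$$U(h)=\langle\mu_1(h),\mu_2(h)\rangle .$$
Let $\hat\sigma^2(h)$ be the empirical variance of $\langle\xi_i(h),\mu_2(h)\rangle$ over the first fold, and let $z$ be the $(1-\alpha)$-quantile of the half-normal law. Up to the treatment of ties, the test of [10]
$$\text{rejects if and only if}\quad \sqrt n\,|U(h)|>z\,\hat\sigma(h)\quad\text{for all }h\in\mathcal H. \tag{1}$$
The lower bound $\hat\delta_{\rm LB}$ is the infimum of the tolerances at which the test accepts.

**Function classes.** Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ in $\mathcal H_{\rm all}$ for the topology of pointwise convergence. We call $\mathcal H$ *admissible* if it is connected in this topology and $\overline{\mathcal H}$ contains the constants $\pm1$. Networks with unconstrained weights and a $\tanh$ output are admissible. An admissible class is *interpolating* if the vectors $(h(X_i))_{i\le N}$, $h\in\mathcal H$, are almost surely dense in $[-1,1]^N$. We assume throughout that the events and suprema involving $\mathcal H$ are measurable.

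**Running example: one biased subgroup.** Let $X=(G,V)$, where $G\sim\mathrm{Bernoulli}(p)$ is independent of $V$, and let
$$b(X)=BG,\qquad k\big((g,v),(g',v')\big)=\rho^{|g-g'|}k_0(v,v'),\qquad B>0,\quad 0\le\rho<1 .$$
Gaussian kernels and $\ell_1$-Laplace kernels have this form. We write $\kappa_0^2=\mathbb E k_0(V,V')$, with $V'$ an independent copy of $V$, so that $\|b\|_k=pB\kappa_0$. The maximum bias is $B$ and the average bias is $pB$. In asymptotic statements, $B$, $k$ and the law of $V$ are fixed.

## 3 Methodology

### 3.1 The statistic as a difference of squares

Let $\varepsilon_i=1$ on the first fold and $\varepsilon_i=-1$ on the second. Then
$$U(h)=\|S(h)\|^2-\|D(h)\|^2,\qquad S(h)=\frac1N\sum_i\xi_i(h),\qquad D(h)=\frac1N\sum_i\varepsilon_i\xi_i(h). \tag{2}$$
The minimization can shrink $S$ by fitting the bias, or inflate $D$ by fitting the fold labels. We measure the second ability by
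$$R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big\|\frac1N\sum_i\eta_ih(X_i)\varphi(X_i)\Big\|,$$
where the $\eta_i$ are independent uniform signs. This is comparable to the usual Rademacher complexity $\mathrm{Rad}(\mathcal H)=\mathbb E\sup_h|N^{-1}\sum_i\eta_ih(X_i)|$:
$$(\inf k)\,\mathrm{Rad}(\mathcal H)\le R(\mathcal H)\le2\,\mathrm{Rad}(\mathcal H)+2N^{-1/2}. \tag{3}$$

Our error term does not depend on the class. Consider the ellipsoid whose squared semi-axes are the eigenvalues of $(k(X_i,X_j)/N)_{i,j}$. Let $\mathcal N(r)$ be its covering number at radius $r$, and set
$$e_N=N^{-1/2}+2\,\mathbb E\inf_{r>0}\Big\{r+\sqrt{\log\mathcal N(r)/N}\Big\}.$$
The eigenvalues sum to at most one, so Sudakov's inequality [17] gives $\log\mathcal N(r)\le C/r^2$. Hence $e_N\le CN^{-1/4}$ for every kernel. For a Gaussian kernel on a bounded subset of $\mathbb R^d$, we have $\log \mathcal N(r)=O(\log^{d+1}(1/r))$ [23], so $e_N$ is $N^{-1/2}$ up to logarithms.

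### 3.2 Theoretical guarantees

For a class $\mathcal H_0$, write $\mathcal H_0^\circ=\{(h-h')/2:h,h'\in\mathcal H_0\}$.

**Theorem 1 (Price of the function class).** *Let $t>0$.*

*(a) For any class $\mathcal H$, the test (1) rejects with probability at least $1-e^{-t^2/8}$ if*
$$\Delta\ \ge\ \delta R(\mathcal H)+\frac{L(1+\sqrt2z+t)}{\sqrt N}.$$

*(b) Let $\mathcal H$ be admissible, and let $h_0+\mathcal H_0^\circ\subseteq\overline{\mathcal H}$ for some function $h_0$ and some nonempty $\mathcal H_0\subseteq\mathcal H_{\rm all}$. Suppose that*
$$\|b-\delta h_0\|_k\ \le\ \delta R(\mathcal H_0)-\delta e_N-\frac{L(2+t)}{\sqrt N}.$$
*Then, with probability at least $1-2e^{-t^2/8}$, some $h\in\mathcal H$ has $U(h)=0$. On this event the test accepts at every level.*

All proofs are in the appendix.

**Discussion of assumptions.** If $\mathcal H$ is symmetric and convex, part (b) applies with $h_0=0$ and $\mathcal H_0=\mathcal H$. Both parts then have the same leading term $\delta R(\mathcal H)$.

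In particular, fix an atomless law of $X$ for which $K$ is injective, and let $\delta<M$. For admissible symmetric convex classes, *the test is consistent against all fixed alternatives if and only if $R(\mathcal H)\to0$.* Sufficiency follows from (a), since $\Delta>0$ under every alternative. For necessity, apply (b) along a subsequence to $b=M1_E$, where $E$ has small positive probability.

**Corollary 2 (Smallest detectable subgroup).** *In the running example, let $B>\delta$ and $p=p_N$. Let $\mathcal H$ be symmetric and convex, with $1\in\mathcal H$ and $e_N\ll R(\mathcal H)\to0$. Assume that $G+(1-G)h\in\mathcal H$ for all $h\in\mathcal H$, and that $R(G\mathcal H)=o(R(\mathcal H))$. Put*
$$p^\star=\frac{\delta\,R(\mathcal H)}{(B-\delta)\,\kappa_0\sqrt{1-\rho^2}} .$$
*The power of (1) tends to one if $\liminf p/p^\star>1$, and to zero if $\limsup p/p^\star<1$.*

The two conditions involving $G$ say that the subgroup can be fitted separately and accounts for little of the complexity. Without them, the power still tends to one above $p^\star$, and it tends to zero if $\limsup pB\kappa_0/(\delta R(\mathcal H))<1$. Thus they affect only the constant.

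### 3.3 The lower bound under interpolation

An interpolating class can choose a different bias function on each fold. Acceptance then requires only that two residual embeddings be at a right angle. This motivates the definitions
$$\Psi(\delta)=\inf_{u,v\in\mathcal H_{\rm all}}\big\langle K(b-\delta u),K(b-\delta v)\big\rangle,\qquad \delta_\perp=\inf\{\delta\ge0:\Psi(\delta)\le0\}.$$

**Theorem 3 (Limit of the lower bound).** *Fix the law of $(X,W)$, and let $\mathcal H$ be interpolating for all large $N$. For every $\alpha\in(0,1)$, we have $\hat\delta_{\rm LB}\to\delta_\perp$ in probability. Moreover,*
$$\frac1{\sqrt2}\,\frac{\|b\|_k}{\|1\|_k}\ \le\ \delta_\perp\ \le\ \frac{\|b\|_k}{\|1\|_k},$$
*and both constants are optimal. In the running example, $\delta_\perp=pB=\mathbb E\,b(X)$.*

For instance, a bias of $60$ in such a subgroup with $p=0.1$ gives a lower bound that converges to $6$. A comparison of average treatment effects has the same limit.

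### 3.4 Would another quadratic statistic do better?

The cross U-statistic is used in [10] because its studentized null limit does not depend on the unknown bias. One might hope to keep this property and avoid the loss by weighting the pairs of patients differently. Consider
$$Q(h)=\sum_{i,j}A_{ij}\langle\xi_i(h),\xi_j(h)\rangle,$$
where $A=A_N$ is deterministic and symmetric, with
$$\sum_{i,j}A_{ij}^2=1,\qquad \operatorname{tr}A=0,\qquad \sum_i|A_{ii}|=O(1),\qquad \iota_N:=\max_i\sum_jA_{ij}^2\to0 .$$
Here $\iota_N\ge1/N$ is the largest influence of a patient. We call $A$ *regular* if its row sums are equal and $\iota_N=O(1/N)$. The cross U-statistic is regular after normalization.

**Theorem 4 (Lower bound for quadratic statistics).** *Assume the following.*

*(i) Root-$N$ sensitivity: $\liminf N^{-1}\sum_{i,j}A_{ij}>0$.*

*(ii) Gaussian calibration: under at least one fixed null law with $\mathbb E[(W-b(X))^2k(X,X)]>0$, we have $Q(b/\delta)/\hat s\Rightarrow\mathsf N(0,1)$ for some statistic $\hat s$ with $\mathbb P(\hat s>0)\to1$.*

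*Then there is $c>0$, depending only on $(A_N)$, with the following property. Fix $\delta$ and $M$, and take any sequence of admissible classes and of laws with $\kappa$ bounded away from zero. With probability tending to one, some $h\in\mathcal H$ has $Q(h)=0$, in each of these cases:*

*(a) $A$ is regular, $\mathcal H_0^\circ\subseteq\overline{\mathcal H}$ for some $\mathcal H_0\subseteq\mathcal H_{\rm all}$ with $R(\mathcal H_0)\gg e_N$, and $\|b\|_k\le c\,\delta R(\mathcal H_0)$;*

*(b) $\mathcal H$ is interpolating and $\|b\|_k\le c\,\delta\kappa/\sqrt{N\iota_N}$.*

Assumption (i) says that, for a fixed $h$, a discrepancy of size $N^{-1/2}$ shifts $Q$ by an amount comparable to its null standard deviation. Since the conclusion is that the numerator vanishes, no choice of studentization can help.

### 3.5 A statistic that attains the bound

Part (b) leaves room for improvement if some patients have more influence than others. In (2), the term $D$ carries no signal and serves only as a copy of the noise in $S$. We can therefore compute it from a subsample.

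Let $m\le N$ be even. Set $\varepsilon_i^{(m)}=\varepsilon_i$ for $m/2$ fixed indices in each fold, and $\varepsilon_i^{(m)}=0$ otherwise. Define the *thinned cross statistic* by
$$U_m(h)=\|S(h)\|^2-\|D_m(h)\|^2,\qquad D_m(h)=\frac1{\sqrt{mN}}\sum_i\varepsilon_i^{(m)}\xi_i(h).$$
Let $\hat\sigma_m^2(h)$ be the empirical variance of $\langle\xi_i(h),S(h)-D_m(h)\rangle$ over the first fold. The thinned test is (1) with $U_m$ and $\hat\sigma_m$. The choice $m=N$ gives the original test.

**Theorem 5 (Validity and power after thinning).**

*(a) Let $m\to\infty$. Suppose that $\sqrt N\,\mathbb E\xi_1(h)\to\mu$ in $\mathcal F$, and that the covariance of $\xi_1(h)$ converges in trace norm to $\Sigma\ne0$. Then $\sqrt n\,U_m(h)/\hat\sigma_m(h)$ has a limit law that does not depend on the sequence $m$. This law is $\mathsf N(0,1)$ if $\mu=0$. In particular, the test has asymptotic level at most $\alpha$ under every fixed null law with $b/\delta\in\mathcal H$ and $\mathbb E[(W-b(X))^2k(X,X)]>0$.*

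*(b) For every class $\mathcal H$ and every $t>0$, the test rejects with probability at least $1-e^{-t^2/2}$ if*
$$\Delta\ge L(\sqrt m+\sqrt2z+t)/\sqrt N .$$

*(c) Fix a law for which $X$ is atomless and $K$ is injective. If $\mathcal H=\mathcal H_{\rm all}$ and $1\ll m\ll N$, the lower bound of the thinned test converges in probability to $\|b\|_\infty$.*

The thinned statistic is proportional to the quadratic statistic with
$$A=\frac1{\sqrt2}\Big(\frac{\mathbf 1\mathbf 1^\top}N-\frac{\varepsilon^{(m)}\varepsilon^{(m)\top}}m\Big),\qquad \frac1{2m}\le\iota_N\le\frac1m .$$
In the running example, $\Delta$ and $\|b\|_k$ are both of order $p$ when $B>\delta$. Theorems 4(b) and 5(b) therefore match. *Among statistics satisfying (i) and (ii) with influence of order $\iota_N$, the smallest subgroup detectable with an interpolating class has size of order $(N\iota_N)^{-1/2}$.* This can be arbitrarily close to $N^{-1/2}$, but never of that order.

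**What if the Gaussian limit is given up?** A conservative test does reach $N^{-1/2}$. Reject when
$$\sqrt N\min_{h\in\mathcal H_{\rm all}}\|S(h)\|>z\Big(\frac1N\sum_iW_i^2k(X_i,X_i)\Big)^{1/2}.$$
The minimization is a convex quadratic program. Székely and Bakirov [21] show that a nonzero centered Gaussian vector $\Gamma$ satisfies $\mathbb P(\|\Gamma\|^2\ge z^2\mathbb E\|\Gamma\|^2)\le\alpha$ for $\alpha\le0.215$. Apply this to the limit of $\sqrt NS(b/\delta)$, whose second moment is at most $\mathbb E[W^2k(X,X)]$. This proves asymptotic validity for such $\alpha$ under nondegenerate nulls. By (5) below and Hoeffding's inequality, the power is at least $1-e^{-t^2/2}$ once $\Delta\ge L(z+t)/\sqrt N$.

## 4 Examples

Both examples concern the running example with $B>\delta$ and $p\to0$. Details are in Appendix A.3.

**Example 1: Histograms.** Partition the range of $V$ into $w$ equiprobable cells whose maximal diameter tends to zero, and let $k_0$ be uniformly continuous. Let $\mathcal H$ have one free value for each cell and each value of $G$. If $\sqrt N\ll w\ll N$, then Corollary 2 applies with
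$$p^\star\sim\frac{\delta}{(B-\delta)\sqrt{1-\rho^2}}\sqrt{\frac{2w}{\pi N}} .$$
The true bias does not depend on $V$, yet quadrupling the number of cells doubles the size of the smallest detectable subgroup.

**Example 2: Neural networks.** Let $X\in\mathbb R^d$ have an atomless coordinate, and let $\inf k>0$. Take networks with one hidden layer of $2w$ ReLU units and a $\tanh$ output. For $\sqrt N\ll w\le N$, the power tends to zero if $p\le c\sqrt{w/N}$, and to one if $p\ge C\sqrt{wd\log(wd)/N}$. The constants do not depend on $w$ or $N$. For $w\ge N$ the class is interpolating.

## 5 Related work

**Benchmarking observational studies.** Hussain et al. [14] use kernel conditional moment tests [18] to test for zero bias. De Bartolomeis et al. allow a tolerance for averages [11] and for subgroups [10]. The latter paper is the closest to ours. It proves consistency for a fixed, totally bounded class and notes that larger classes may cost some power. Theorems 1 and 3 determine this cost. Fawkes et al. [13] show that upper confidence bounds on the maximum bias are impossible without assumptions. Our obstruction concerns lower bounds and can be removed. Cui and Yang [9] compare the two studies on a partition.

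**Kernel tests with Gaussian calibration.** Cross U-statistics are due to Kim and Ramdas [15]; see also Shekhar et al. [20]. Their optimality results concern statistics that are not minimized over a nuisance function. Block statistics [22] and martingale statistics [7] obtain Gaussian limits by other weightings, which do not satisfy assumption (i). We are not aware of earlier lower bounds on the cost of profiling any of these statistics.

**Conditional moment inequalities.** Our null is a pair of conditional moment inequalities, for which other tests exist [1, 2, 8]. They can be more powerful against localized alternatives than tests with a fixed kernel. Our optimality claim is relative to the statistics in Theorem 4.

**Techniques.** The largest discrepancy between two half-samples is a classical complexity measure [3], known to be close to the Rademacher complexity [5]. We need the further fact that this discrepancy can be attained while the pooled embedding stays small. Our proof borrows the half-difference device from partial coloring [6]. One step in Theorem 4 combines Lindeberg replacement for multilinear forms [19] with Kwapień's comparison of the median and mean of a convex Gaussian functional [16].

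## 6 Limitations and future work

Our results concern the exact minimum over the class, which defines the test in [10]. The experiments there use gradient descent and report high power. An optimizer may miss the functions that fit the fold labels. However, the validity argument requires it to reach a value no larger than that at the true bias, and it would be useful to know when both things happen.

The bounds in Theorem 1 do not match when $R(\mathcal H)$ is of order $e_N$ or smaller. Theorem 4 covers only deterministic weights. Finally, the thinned test still involves a nonconvex minimization, and we have not studied its finite-sample calibration, which should guide the choice of $m$.

## Appendix A: Proofs

### A.1 Preliminaries

The operator $K:L^2\to\mathcal F$ is Hilbert–Schmidt, and $\mathcal H_{\rm all}$ is weakly compact in $L^2$. Hence $\mathcal C=K\mathcal H_{\rm all}$ is compact, convex and symmetric. In particular, if $K$ is injective, then $\Delta>0$ under every alternative. The support function of $\mathcal C$ is $f\mapsto\mathbb E|f(X)|$, so
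$$\Delta=\max_{\|f\|\le1}\mathbb E\big[Wf(X)-\delta|f(X)|\big]. \tag{4}$$
For a maximizer $f$,
$$\inf_{h\in\mathcal H_{\rm all}}\|S(h)\|\ge\frac1N\sum_i\big(W_if(X_i)-\delta|f(X_i)|\big). \tag{5}$$
The summands have mean $\Delta$ and lie in $[-L,L]$.

Next, $\hat\sigma\le L\|S-D\|\le L(\|S\|+\|D\|)$. Factoring (2) gives
$$\|S(h)\|-\|D(h)\|>\sqrt2zL/\sqrt N\quad\Longrightarrow\quad\sqrt n\,U(h)>z\hat\sigma(h). \tag{6}$$
The same implication holds for $D_m$, $U_m$ and $\hat\sigma_m$.

To prove acceptance, we use a *sign change*. If a continuous function of the vector $(h(X_i))_{i\le N}$ takes both signs on the closure of the set of these vectors, then it takes both signs on $\mathcal H$. By connectedness it has a zero on $\mathcal H$. The positive value will always come from a constant $h_+\in\{-1,1\}$ with
$$\|b-\delta h_+\|_k\ge\delta\kappa,$$
which exists by the triangle inequality.

Write $s(h)=N^{-1}\sum_ih(X_i)\varphi(X_i)$ and $d_\eta(h)=N^{-1}\sum_i\eta_ih(X_i)\varphi(X_i)$. Flipping $|\sum_i\eta_i|/2$ signs makes $\eta$ balanced, meaning that its entries sum to zero. This changes every $d_\eta(h)$ by at most $|\sum_i\eta_i|/N$, whose mean is at most $N^{-1/2}$. All balanced vectors are equivalent by exchangeability. Thus replacing $\eta$ by $\varepsilon$ changes the expected suprema below by at most $N^{-1/2}$.

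**Lemma 6.** *For nonempty $\mathcal H_0\subseteq\mathcal H_{\rm all}$ and $0<\theta\le1$,*
$$\mathbb E\sup_{g\in\mathcal H_0^\circ}\big(\theta\|d_\varepsilon(g)\|-\|s(g)\|\big)\ge\theta R(\mathcal H_0)-e_N .$$

*Proof.* Condition on the covariates, fix $r>0$, and write $\mathcal N=\mathcal N(r)$. Consider the evaluation map from $\mathcal F$ to $\mathbb R^N$ with the empirical $L^2$ norm. Both this map and its adjoint send the unit ball onto a copy of the ellipsoid of Section 3.1.

We can therefore partition $\mathcal H_0$ into at most $\mathcal N$ nonempty parts $\mathcal H^j$, on each of which $s$ has diameter at most $2r$. We can also choose an $r$-net $f_1,\dots,f_{\mathcal N}$ inside the unit ball of $\mathcal F$ for the empirical $L^2$ norm. Put
$$Z_{jl}(\eta)=\sup_{h\in\mathcal H^j}\langle d_\eta(h),f_l\rangle .$$
Changing one sign changes $Z_{jl}$ by at most $2/N$, so $Z_{jl}-\mathbb E_\eta Z_{jl}$ is sub-Gaussian with variance proxy $1/N$. Consequently,
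$$\mathbb E_\eta\sup_{h\in\mathcal H_0}\|d_\eta(h)\|\le r+\mathbb E_\eta\max_{j,l}Z_{jl}\le r+2\sqrt{\log\mathcal N/N}+\max_{j,l}\mathbb E_\eta Z_{jl}.$$

Fix a pair $(j,l)$ attaining the last maximum. Every $g\in(\mathcal H^j)^\circ$ has $\|s(g)\|\le r$, and
$$\sup_{g\in(\mathcal H^j)^\circ}\langle d_\eta(g),f_l\rangle=\tfrac12\big(Z_{jl}(\eta)+Z_{jl}(-\eta)\big).$$
The right side has mean $\mathbb E_\eta Z_{jl}$. Hence
$$\mathbb E_\eta\sup_{g\in\mathcal H_0^\circ}\big(\theta\|d_\eta(g)\|-\|s(g)\|\big)\ge\theta\,\mathbb E_\eta\sup_{h\in\mathcal H_0}\|d_\eta(h)\|-2r-2\sqrt{\log\mathcal N/N}.$$
Optimize over $r$, average over the covariates, and replace $\eta$ by $\varepsilon$ on the left. ∎

**Lemma 7.** *For $0<\theta\le1$, let $\Lambda_\theta=\inf_{h\in\mathcal H}(\|S(h)\|-\theta\|D(h)\|)$. Then*
$$\mathbb P\big(\pm(\Lambda_\theta-\mathbb E\Lambda_\theta)\ge tL/\sqrt N\big)\le e^{-t^2/8}, \tag{7}$$
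$$\mathbb E\Lambda_1\ge\Delta-\delta R(\mathcal H)-L/\sqrt N. \tag{8}$$
*If $h_0+\mathcal H_0^\circ\subseteq\overline{\mathcal H}$, then also*
$$\mathbb E\Lambda_\theta\le\|b-\delta h_0\|_k-\delta\big(\theta R(\mathcal H_0)-e_N\big)+2L/\sqrt N. \tag{9}$$

*Proof.* One observation changes $\Lambda_\theta$ by at most $4L/N$, so (7) is McDiarmid's inequality.

Because $\varepsilon$ is balanced, $D(h)$ is centered for each fixed $h$. Thus $\mathbb E\|D(h)\|\le L/\sqrt N$ and $\mathbb E\|D(0)\|\le M/\sqrt N$. Since $D(h)=D(0)-\delta d_\varepsilon(h)$,
$$\mathbb E\sup_{h\in\mathcal H}\|D(h)\|\le M/\sqrt N+\delta\big(R(\mathcal H)+N^{-1/2}\big).$$
Together with (5), this gives (8).

The infimum defining $\Lambda_\theta$ is unchanged on passing to $\overline{\mathcal H}$. Therefore
$$\Lambda_\theta\le\|S(h_0)\|+\|D(h_0)\|-\delta\sup_{g\in\mathcal H_0^\circ}\big(\theta\|d_\varepsilon(g)\|-\|s(g)\|\big).$$
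Now (9) follows from $\mathbb E\|S(h_0)\|\le\|b-\delta h_0\|_k+L/\sqrt N$ and Lemma 6. ∎

### A.2 Proof of Theorem 1

Under the condition in (a), inequalities (7) and (8) give $\Lambda_1>\sqrt2zL/\sqrt N$ with probability at least $1-e^{-t^2/8}$. The test then rejects by (6).

Under the condition in (b), inequalities (7) and (9) give $\Lambda_1<0$ with probability at least $1-e^{-t^2/8}$. On this event $U$ takes a negative value.

For the positive value, $k\ge0$ implies $\|d_\eta(h)\|\le\|s(1)\|$, so $R(\mathcal H_0)\le\kappa+N^{-1/2}\le\kappa+e_N$. The condition in (b) thus forces $\delta\kappa\ge L(2+t)/\sqrt N$. It follows that
$$\mathbb E\big[\|S(h_+)\|-\|D(h_+)\|\big]\ge\delta\kappa-L/\sqrt N>tL/\sqrt N .$$
By (7) for the class $\{h_+\}$, we have $U(h_+)>0$ with probability at least $1-e^{-t^2/8}$. A sign change completes the proof. ∎

### A.3 Proofs of Corollary 2, inequality (3), and the examples

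**Corollary 2.** Put $a=p(B-\delta)$. The function
$$f(g,v)=g\sqrt{1-\rho^2}\;\mathbb E k_0(V,v)/\kappa_0$$
is nonnegative and has norm one in the product space $\mathcal F$. By (4), $\Delta\ge a\kappa_0\sqrt{1-\rho^2}$. Theorem 1(a), with $t\to\infty$ and $t=o(\sqrt NR(\mathcal H))$, gives the first claim.

For the second claim, $p\to0$, so $\gamma=\rho a/((1-p)\delta)\to0$. Take
$$h_0=G+\gamma(1-G),\qquad \mathcal H_0=(1-\gamma)(1-G)\mathcal H .$$
The assumptions give $h_0+\mathcal H_0^\circ\subseteq\mathcal H$ and
$$R(\mathcal H_0)\ge(1-\gamma)\big(R(\mathcal H)-R(G\mathcal H)\big)\sim R(\mathcal H).$$
Also $\|b-\delta h_0\|_k^2=\kappa_0^2(a^2-2\rho^2a^2+\rho^2a^2)=\kappa_0^2a^2(1-\rho^2)$. Apply Theorem 1(b) with the same $t$. ∎

**Inequality (3).** We have $R(\mathcal H)=\mathbb E\sup_{h,\|f\|\le1}N^{-1}\sum_i\eta_ih(X_i)f(X_i)$. For the lower bound, take $f=\varphi(x_0)\ge\inf k$ and use the contraction principle [17]. For the upper bound, write $hf=(h+f)^2/4-(h-f)^2/4$. The map $x\mapsto x^2/4$ is $1$-Lipschitz on $[-2,2]$, so each term contributes at most $\mathrm{Rad}(\mathcal H)+N^{-1/2}$. ∎

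**Example 1.** Let $E_j$ be the $j$th cell within $\{G=0\}$. Put $\bar\varphi_j=\mathbb E[\varphi(X)\mid X\in E_j]$ and $s_j=\sum_i\eta_i1\{X_i\in E_j\}$. Replacing $\varphi$ by $\bar\varphi_j$ on each $E_j$ changes $R((1-G)\mathcal H)$ by at most
$$\sqrt{w/N}\,\max_j\sup_{x\in E_j}\|\varphi(x)-\bar\varphi_j\|=o\big(\sqrt{w/N}\big).$$
Since $\langle\bar\varphi_j,\bar\varphi_l\rangle\ge0$, the resulting supremum over $h$ is the norm of $N^{-1}\sum_j|s_j|\bar\varphi_j$. By the Efron–Stein inequality, this vector is within $O(N^{-1/2})$ of its mean in $L^2$. The mean has norm
$$\kappa_0w\,\mathbb E|s_1|/N\sim\kappa_0\sqrt{2w/(\pi N)},$$
by the central limit theorem and uniform integrability. Summing over the cells within $\{G=1\}$ gives $R(G\mathcal H)\le\sqrt{pw/N}$. Corollary 2 now applies. ∎

**Example 2.** Two ReLU units approximate a step pointwise. Hence $\overline{\mathcal H}$ contains all right-continuous $[-1,1]$-valued step functions of the atomless coordinate with $w$ pieces. This proves interpolation for $w\ge N$.

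For $w\le N$, let $\mathcal H_0$ be the histograms on $w$ equiprobable intervals, and let $s_1$ be the sum of the signs in the first interval. Then $\mathbb Es_1^2=N/w$ and $\mathbb Es_1^4\le4(N/w)^2$. Hölder's inequality gives
$$\mathrm{Rad}(\mathcal H_0)=w\,\mathbb E|s_1|/N\ge\tfrac12\sqrt{w/N}.$$
Conversely, $\mathcal H$ has pseudodimension $O(wd\log(wd))$ [4], so the entropy integral gives $\mathrm{Rad}(\mathcal H)=O(\sqrt{wd\log(wd)/N})$. Combine these bounds with (3) and Theorem 1. ∎

### A.4 Proof of Theorem 3

**Step 1: convergence of the minimum.** For fold $a\in\{1,2\}$, let $\hat{\mathcal C}_a$ be the set of fold averages of $u_i\varphi(X_i)$ with $|u_i|\le1$. Comparing support functions, its Hausdorff distance to $\mathcal C$ equals
$$\sup_{\|f\|\le1}\Big|\frac1n\sum_{i\in\text{fold }a}|f(X_i)|-\mathbb E|f(X)|\Big| .$$
By symmetrization and contraction, this has mean at most $4/\sqrt n$. The fold averages of $W_i\varphi(X_i)$ converge to $Kb$. An interpolating class varies freely on the two folds, so
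$$\hat\Psi(\delta):=\inf_{h\in\mathcal H}U(h)\to\Psi(\delta)\quad\text{in probability}.$$
Both $\hat\Psi$ and $\Psi$ are nonincreasing in $\delta$, and $\Psi$ is continuous.

**Step 2: bounds on $\delta_\perp$.** Taking $u=1$ and $v=-1$ gives $\Psi(\delta)\le\|b\|_k^2-\delta^2\kappa^2$.

For general $u,v$, put $x=\delta K(u+v)/2$ and $y=\delta K(u-v)/2$. Since $k\ge0$, we have $\|u\|_k,\|v\|_k\le\kappa$, and thus $\|x\|^2+\|y\|^2\le\delta^2\kappa^2$. The inner product defining $\Psi$ equals
$$\|Kb-x\|^2-\|y\|^2\ge\|Kb-x\|^2+\|x\|^2-\delta^2\kappa^2\ge\tfrac12\|b\|_k^2-\delta^2\kappa^2 .$$
This proves both bounds.

**Step 3: convergence of the lower bound.** Let $\delta<\delta_\perp$. With probability tending to one, $U(h)\ge\Psi(\delta)/2>0$ for all $h$ and all tolerances up to $\delta$. Since $\hat\sigma\le L^2$, all these tolerances are then rejected for large $N$.

Now let $\delta=\delta_\perp+t$ with $t>0$. By compactness there are $x,y\in Kb-\delta_\perp\mathcal C$ with $\langle x,y\rangle\le0$. The set $Kb-\delta\mathcal C$ contains $x+t\mathcal C$ and $y+t\mathcal C$.

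If $y\neq0$, write $y=Ku$ with $u$ bounded, and replace $x$ by $x-ty/\|u\|_\infty$. The inner product becomes negative. The case $x\ne0$ is symmetric. If $x=y=0$, use the pair $\pm tK1$.

Hence $\Psi(\delta)<0$, and $U$ takes a negative value with probability tending to one. Also $U(h_+)\to\|b-\delta h_+\|_k^2>0$. A sign change shows that $\delta$ is accepted with probability tending to one.

**Step 4: the running example.** Put $x=b-\delta u$, $y=b-\delta v$ and $\bar x(\cdot)=p\,x(1,\cdot)+(1-p)\,x(0,\cdot)$, and define $\bar y$ likewise. Then $\langle Kx,Ky\rangle$ is the expectation of
$$k_0(V,V')\Big[\rho\,\bar x(V)\bar y(V')+(1-\rho)\Big(p^2x(1,V)y(1,V')+(1-p)^2x(0,V)y(0,V')\Big)\Big].$$
If $\delta<pB$, then $\bar x,\bar y\ge pB-\delta>0$. The factor multiplying $1-\rho$ is at least $p^2(B-\delta)^2-(1-p)^2\delta^2>0$. Hence $\Psi(\delta)>0$. If $\delta=pB$, both terms vanish for $u=1$ and $v=2G-1$. Thus $\delta_\perp=pB$.

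The case $\rho=0$, $p=1/2$ attains the constant $1/\sqrt2$. The case $p=1$, in which the bias is constant, attains the constant $1$. ∎

### A.5 Proof of Theorem 4

Note that $\|A\|_{\rm op}\le1$.

**Step 1: a negative direction.** We show that $\lambda_{\min}(A)\le-\ell$ for some $\ell>0$ and all large $N$. Otherwise, since $\operatorname{tr}A=0$, we may pass to a subsequence along which $\lambda_{\min}(A)\to0$.

Under the law in (ii), the vectors $\xi_i=\xi_i(b/\delta)$ are bounded and centered, with covariance $\Sigma\ne0$. Let $\Gamma_i$ be independent centered Gaussian vectors with covariance $\Sigma$. For either family, the diagonal part of the quadratic form has mean zero and variance $O(\sum_iA_{ii}^2)=O(\sqrt{\iota_N})$.

In the off-diagonal part, replace the $\xi_i$ by the $\Gamma_i$ one at a time. This part is affine in its $i$th argument. The coefficient is $2\sum_{j\ne i}A_{ij}\omega_j$ with $\omega_j\in\{\xi_j,\Gamma_j\}$, and its norm has fourth moment $O((\sum_jA_{ij}^2)^2)$. For a test function with three bounded derivatives, the first two Taylor terms agree in expectation. The total replacement error is therefore
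$$O\Big(\sum_i\Big(\sum_jA_{ij}^2\Big)^{3/2}\Big)=O(\sqrt{\iota_N})\to0 .$$
Diagonalizing $A$, with eigenvalues $\lambda_l$, we conclude that $Q(b/\delta)$ has the same subsequential limit laws as
$$\sum_l\lambda_l\big(\|\Gamma_l\|^2-\operatorname{tr}\Sigma\big).$$

By Lyapunov's theorem, along a further subsequence the sum over negative eigenvalues converges to $\sigma Z$, where $\sigma\ge0$ and $Z$ is standard normal. Let $Y_N$ be the sum over positive eigenvalues plus an independent $\sigma Z$. Since $\sum_l\lambda_l^2=1$, the fourth moments of $Y_N$ are bounded. Passing to another subsequence, $Y_N$ and $Q(b/\delta)$ have a common limit $Y_\infty$, and
$$\mathbb EY_\infty=0,\qquad \mathbb EY_\infty^3\ge8\operatorname{tr}(\Sigma^3)\liminf\lambda_{\max}(A)^3>0 .$$
The last inequality uses (i), because $\lambda_{\max}(A)\ge\mathbf 1^\top A\mathbf 1/N$.

Ehrhard's inequality [12] states that, for a Gaussian measure $\nu$, convex sets $E,F$ and $0<t<1$,
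$$\Phi^{-1}\big(\nu(tE+(1-t)F)\big)\ge t\,\Phi^{-1}(\nu(E))+(1-t)\,\Phi^{-1}(\nu(F)).$$
The variable $Y_N$ is a continuous convex function of a Gaussian vector. Applying the inequality to its sublevel sets shows that the $\Phi(x)$-quantile of $Y_N$ is convex in $x$. Quantiles converge at continuity points, so $Y_\infty$ has the law of $q(Z)$ for a convex nondecreasing $q:\mathbb R\to\mathbb R$.

The function $q$ is not affine, since $\mathbb EY_\infty=0<\mathbb EY_\infty^3$. Jensen's inequality is thus strict, and $q(0)<0$. By continuity, $\mathbb P(Y_\infty<0)>1/2$. The portmanteau theorem gives $\liminf\mathbb P(Q(b/\delta)<0)>1/2$ along the subsequence, contradicting (ii).

**Step 2: controlling fluctuations.** Let $\xi_1,\dots,\xi_N$ be random vectors with norms at most $L$ and means $a_i$. Suppose that they are either independent, or obtained from fixed vectors by independent uniform permutations within two folds of size $n$. We claim that
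$$\mathbb E\Big(\sum_{i,j}A_{ij}\langle\xi_i,\xi_j\rangle-\sum_{i,j}A_{ij}\langle a_i,a_j\rangle\Big)^2\le C\Big(1+\sum_i\|a_i\|^2\Big), \tag{10}$$
where $C$ depends only on $L$ and $\sup_N\sum_i|A_{ii}|$.

Put $\zeta_i=\xi_i-a_i$. Consider a multilinear form of norm at most one in at most four of the $\zeta_i$, in which $r$ indices occur exactly once. Its expectation is $O(N^{-r/2})$. Under independence, it vanishes for $r\ge1$. Under permutation, the $\zeta_i$ sum to zero in each fold. So the conditional mean of a singly occurring $\zeta_i$, given the other arguments, is $O(1/N)$ times a sum of at most three of them. Substituting it reduces $r$ by at most two, and induction gives the estimate.

Now expand the difference in (10). By the estimate just proved, the linear term $2\sum_i\langle\zeta_i,(Aa)_i\rangle$ has second moment at most
$$C\sum_i\|(Aa)_i\|^2+\frac CN\Big(\sum_i\|(Aa)_i\|\Big)^2\le2C\sum_i\|a_i\|^2 .$$
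The diagonal quadratic term is bounded. For the off-diagonal term, distinguish pairs of pairs that share two, one or no indices. Its second moment is at most
$$C\Big[\sum_{i,j}A_{ij}^2+\frac1N\sum_i\Big(\sum_j|A_{ij}|\Big)^2+\frac1{N^2}\Big(\sum_{i,j}|A_{ij}|\Big)^2\Big]\le3C .$$
This proves (10). In particular,
$$Q(h_+)\ge(\mathbf 1^\top A\mathbf 1)\,\delta^2\kappa^2-O_{\mathbb P}(\sqrt N),$$
which is positive with probability tending to one. It remains to find a negative value of $Q$.

**Step 3: interpolating classes.** Let $v$ be a unit eigenvector for $\lambda_{\min}(A)$. Then $|v_i|\le|(Av)_i|/\ell\le\sqrt{\iota_N}/\ell$. So $u=\ell v/\sqrt{\iota_N}$ lies in $[-1,1]^N$ and satisfies
$$\|u\|_2^2=\ell^2/\iota_N,\qquad u^\top Au\le-\ell^3/\iota_N .$$
The vectors $(W_i-\delta u_i)\varphi(X_i)$ are independent, with means $a_i=Kb-\delta u_iK1$. Under the condition in (b), $\sum_i\|a_i\|^2=O(1/\iota_N)$ and
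$$\sum_{i,j}A_{ij}\langle a_i,a_j\rangle\le N\|b\|_k^2+2\delta\kappa\|b\|_k\sqrt N\|u\|_2+\delta^2\kappa^2u^\top Au\le\frac{\delta^2\kappa^2}{\iota_N}\big(c^2+2c\ell-\ell^3\big).$$
For small $c$ this is negative and of order $1/\iota_N$. By (10), the fluctuations are $O_{\mathbb P}(\iota_N^{-1/2})$. A sign change proves (b).

**Step 4: general classes.** Let $A$ be regular. Then $\mathbf 1$ is an eigenvector with a positive eigenvalue, so $\sum_iu_i=0$. Also $u^\top Au\le-c'N$ for some $c'>0$.

Draw independent signs $\tilde\eta_i$ with means $u_i$. Then $\mathbb E\,\tilde\eta^\top A\tilde\eta=u^\top Au+O(1)$ and $\mathbb E|\sum_i\tilde\eta_i|\le\sqrt N$. Balancing $\tilde\eta$ moves it by $(2|\sum_i\tilde\eta_i|)^{1/2}$ in Euclidean norm. This changes the quadratic form by $O(N^{3/4})$ in expectation. Hence there are a constant $\theta\in(0,1]$ and, for large $N$, a deterministic balanced sign vector $\varepsilon$ such that
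$$\varepsilon^\top A\varepsilon\le-\theta^2N,\qquad \mathbf 1^\top A\varepsilon=0 .$$

Use this $\varepsilon$ to define the folds in (2). Write $R=R(\mathcal H_0)$ and take $c\le\theta/2$. By (7) and (9), with probability tending to one there is $h\in\mathcal H$ with
$$\|S(h)\|-\theta\|D(h)\|\le-\theta\delta R/4 .$$
Fix such a sample and such an $h$. Then $\|D\|\ge\max(\|S\|,\delta R/4)$.

Now permute the observations uniformly within the folds, keeping the function $h$ fixed. The permuted vectors $\xi_i(h)$ have means $a_i=S+\varepsilon_iD$, and
$$\sum_{i,j}A_{ij}\langle a_i,a_j\rangle\le N\big(\|S\|^2-\theta^2\|D\|^2\big)\le-N\theta^2\delta R\,\|D\|/4 .$$
Since $\sum_i\|a_i\|^2\le2N\|D\|^2$, inequality (10) and Chebyshev's inequality show that the permuted statistic is negative with conditional probability $1-O(1/(NR^2))$. This tends to one because $R\gg e_N\ge N^{-1/2}$.

The permuted sample has the same law as the original sample. Hence $\inf_{h\in\mathcal H}Q(h)<0$ with probability tending to one, and a sign change proves (a). ∎

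### A.6 Proof of Theorem 5

**(a)** The vectors $\mathbf 1/\sqrt N$ and $\varepsilon^{(m)}/\sqrt m$ are orthonormal, and their entries tend to zero uniformly. Therefore
$$\big(\sqrt NS,\sqrt ND_m\big)\Rightarrow(\Gamma+\mu,\Gamma'),$$
where $\Gamma,\Gamma'$ are independent centered Gaussian vectors with covariance $\Sigma$. Indeed, Lindeberg's theorem handles finite-dimensional projections, and trace-norm convergence of the covariances gives tightness.

The empirical covariance of the first fold converges to $\Sigma$ in Hilbert–Schmidt norm, in probability. With $y=\Gamma+\mu-\Gamma'$, we have $\langle y,\Sigma y\rangle>0$ almost surely, and
$$\frac{\sqrt n\,U_m}{\hat\sigma_m}\Rightarrow\frac{\langle\Gamma+\mu+\Gamma',y\rangle}{\sqrt{2\langle y,\Sigma y\rangle}} .$$
The vector $\Gamma+\Gamma'$ is independent of $y$ and has covariance $2\Sigma$. So the limit is standard normal when $\mu=0$. Validity follows by taking $h=b/\delta$ in (1).

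**(b)** For every $h$, we have $\|D_m(h)\|\le L\sqrt{m/N}$. By (5) and Hoeffding's inequality, $\inf_h\|S(h)\|>\Delta-tL/\sqrt N$ with probability at least $1-e^{-t^2/2}$. Now apply (6).

**(c)** If $\delta<\|b\|_\infty$, then $\Delta>0$. The right side of (5) can only increase when the tolerance is lowered with $f$ fixed. The proof of (b) thus shows that all tolerances up to $\delta$ are rejected simultaneously, with probability tending to one.

If $\delta>\|b\|_\infty$, put $\gamma=1-\|b\|_\infty/\delta$. The $X_i$ are almost surely distinct, so we can choose $h\in\mathcal H_{\rm all}$ with $h(X_i)=b(X_i)/\delta+\gamma\varepsilon_i^{(m)}$. Then
$$\|S(h)\|=O_{\mathbb P}(N^{-1/2}),\qquad \|D_m(h)\|=\delta\gamma\sqrt{m/N}\,\big(\kappa+o_{\mathbb P}(1)\big).$$
So $U_m(h)<0$ with probability tending to one, while $U_m(h_+)\to\|b-\delta h_+\|_k^2>0$. A sign change shows that $\delta$ is accepted with probability tending to one. ∎
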